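# Beyond Monofacts: A Perplexity Threshold for Hallucination in Multi-Fact Documents

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai and Vempala showed that when each document states at most one arbitrary fact, a calibrated language model must hallucinate at about the *monofact rate*, the fraction of the training data made up of facts seen exactly once. They left open whether this survives when a document states several facts. We show that under calibration on whole documents it does not, and we find what replaces it.

Suppose a document consists of $k$ independent draws from a sparse, randomly relabeled distribution of facts, with $k$ small relative to the corpus size and to the ratio of falsehoods to facts. For fixed $k$, the best lower bound in terms of the monofact rate alone is its $k$th power. For long documents there is a sharp threshold. If the Good–Turing perplexity per fact exceeds the number of distinct training facts by any constant factor, every calibrated model hallucinates in almost every document. If it falls short by any constant factor, an efficiently samplable calibrated model almost never hallucinates, at a vanishing cost in log-loss per fact. Both cases occur under Zipf's law with monofact rates bounded away from 0 and 1.

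For long documents we also determine the least possible share of false statements. Finally, if single facts must be calibrated too, the optimal hallucination rate below the threshold returns to the monofact rate.

## 1 Introduction

A biography or a legal brief makes many factual claims, and one false claim can spoil it. Kalai and Vempala (2024) identified a statistical reason for language models (LMs) to make such claims. A calibrated LM must reserve probability for facts it has not seen, and when facts are arbitrary, nearly all of this probability lands on falsehoods. The amount is close to the monofact rate $\widehat{MF}$.

Their theorem assumes at most one fact per document. In their conclusions they raise the possibility that several facts per document could invalidate the bound. One might also expect the opposite, since $k$ independent chances to err give a hallucination rate of $1-(1-\widehat{MF})^k$. We show that errors can either vanish or compound, and that a statistic of the training data tells which.

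**Two facts can be enough.** Consider $\ell^6$ possible statements, of which a random $\ell$ "headlines" and a random $\ell^5$ "personal facts" are true. A document is a uniform headline followed by a uniform personal fact:

> *The harbor bridge reopened on Monday. Ines Varga walked her dog at noon.*

Train on $\ell^4$ documents. With high probability every headline is seen, the set $O$ of observed facts has size $(1+o(1))\ell^4$, and almost every training document contains a monofact.

Now take the uniform distribution on all pairs that either begin with a headline or lie in $O\times O$. It is exactly calibrated, because it is uniform on a set containing every document that can occur. At most $\ell^7$ of its roughly $\ell^8$ pairs contain a falsehood, so it hallucinates with probability $O(1/\ell)$. Treating each pair as a single fact does not restore the monofact bound, since an unseen pair of seen facts is known to be true.

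**Calibration for whole documents.** An LM is calibrated if the documents to which it assigns any given probability have that true probability on average. We identify a document with the sequence of claims it makes, so wording plays no role. This is the definition of Kalai and Vempala applied to a document's full content. Kalai, Nachum, Vempala and Zhang (2025) also measure calibration on whole responses, and motivate it by local optimality of log-loss. We treat the additional requirement of calibration on single facts separately.

**Simplified setting.** Let $Y$ be the set of possible statements, with falsehoods outnumbering facts by a factor of at least $e^s$. The fact distribution may have any shape, but its labels are randomly permuted. A document consists of $k$ independent facts. The training data contain $n$ mentions of $N$ distinct facts. We let $n\to\infty$ with $k=o(\min\{n^{1/4},e^s\})$, and "calibrated" means that miscalibration tends to zero.

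**Results.** For fixed $k$, every calibrated LM hallucinates with probability at least $\widehat{MF}^k-o(1)$. This is attained in some worlds for every limiting monofact rate in $(0,1)$.

For long documents, meaning $k/\ln^2|Y|\to\infty$, the relevant statistic is the perplexity $\widehat{PP}$ of a Good–Turing estimate of the fact distribution. For any fixed $\eta>0$, the least achievable rates are as follows, up to $o(1)$.

| Calibration required on | Documents with a falsehood, if $\widehat{PP}\le(1-\eta)N$ | Documents with a falsehood, if $\widehat{PP}\ge(1+\eta)N$ | Share of false statements |
|---|---|---|---|
| documents | $0$ | $1$ | $\alpha$ |
| documents and single facts | $\widehat{MF}$ | $1$ | $\widehat{MF}$ |

Here
$$\alpha=\left(\frac{\ln(\widehat{PP}/N)}{\ln((|Y|-N)/N)}\right)_+ .$$

One efficiently samplable LM attains the whole first row. Its log-loss exceeds that of Good–Turing by at most $\ln k$ nats per *document*. The underlying theorems are non-asymptotic. They allow arbitrary dependence within documents, provided there is a reference predictor that is suitably calibrated and close to Bayes-optimal.

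**Interpretation.** A calibrated LM cannot be more concentrated than the best predictor. It must therefore spread its probability over at least about $\widehat{PP}^k$ documents. The number of documents it can assemble from known facts is $N^k$. Hallucination is forced when the first number exceeds the second. Popular facts are cheap to describe, and within a document this saving can offset the cost of unseen facts.

The LM we construct is not a practical remedy, since its outputs can be very unlike natural documents. It shows the limit of any argument that derives hallucination from whole-document calibration, even when low log-loss per fact is also assumed.

**Organization.** Section 2 discusses related work, and Sections 3 and 4 give the definitions. Section 5 states the results. Sections 6 and 7 prove the general lower and upper bounds, and Section 8 derives the corollaries. Section 9 discusses limitations. Appendix A analyzes the Good–Turing predictor.

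## 2 Related work

**Monofact bounds.** The closest work is Kalai and Vempala (2024), whose model we extend. Miao and Kearns (2025) study their bound empirically. Das and Srivastava (2026) weaken its assumptions and isolate the step from generating unseen statements to generating false ones, which we also use. These works treat a document as one statement.

**Reduction from classification.** Kalai et al. (2025) bound an LM's error rate by its error in distinguishing real responses from uniformly random invalid ones. That bound applies to multi-fact documents, but it compares a document's probability with roughly $|Y|^{-k}$. For the Good–Turing model on long documents, it vanishes once $\widehat{PP}$ is a constant factor below $|Y|$. Our lower bound tends to 1 all the way down to $\widehat{PP}=(1+\eta)N$, and our construction shows that it can go no further. Their singleton-rate theorem concerns one correct answer per prompt.

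**Other causes of hallucination.** Guo and Li (2026) and Wang, Xu and Guo (2026) derive hallucination from limited memory. Our learners have no memory restriction.

**Techniques we borrow.** The counting step in our lower bound is the usual converse for fixed-length source coding, and our construction uses Shannon–Fano–Elias intervals (see Cover and Thomas, 2006). Braverman et al. (2020) relate calibration to the entropy of generated text. Pooling unlike items to shift weight between them is familiar from information design (Rayo and Segal, 2010). Kalai and Vempala (2024, Appendix B.2) observe that mixing with a harmless output divides hallucination by $K$ at a cost of $\ln K$ nats. Such mixing generally destroys calibration. We identify when the same trade can be made while keeping it.

## 3 Mathematical preliminaries

Logarithms are natural, $\|\cdot\|$ is total variation distance, $\mathrm{Ent}$ is Shannon entropy, and $(t)_+=\max\{t,0\}$.

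### 3.1 Generative calibration

Let $P,G$ be distributions on a finite set and let $\Pi$ be a partition of it. The *coarsening* $P^\Pi$ spreads $P(B)$ uniformly over each cell $B\in\Pi$. Put $\mathrm{Mis}_\Pi(G,P)=\|P^\Pi-G\|$. When $\Pi$ consists of the level sets of $G$, we write
$$\mathrm{Mis}(G,P)=\tfrac12\sum_{B}|P(B)-G(B)|.$$
This is the quantity $\mathrm{Mis}_\infty$ of Kalai and Vempala. If $G$ is constant on each cell of some partition $\Pi$, the triangle inequality gives
$$\mathrm{Mis}(G,P)\le\tfrac12\sum_{B\in\Pi}|P(B)-G(B)|. \tag{1}$$

### 3.2 Good–Turing estimates

Take $n$ independent samples from a distribution $p$ on a finite set $Y$. Let $c(y)$ be the number of occurrences of $y$. Let $U=\{y:c(y)=0\}$ and $\widehat{MF}=|\{y:c(y)=1\}|/n$. A *count class* is a level set of $c$, and $q$ denotes the coarsening of $p$ by count classes. We use two known results, both uniform in $Y$ and $p$.

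1. For $\delta\in(0,1]$, with probability at least $1-\delta$ we have $|p(U)-\widehat{MF}|\le3\sqrt{\ln(4/\delta)/n}$ (Kalai and Vempala, 2024, Appendix A).
2. There is an efficiently computable estimator $\hat q$, constant on count classes, such that $\mathbb E\,\mathrm{KL}(q\,\|\,\hat q)\le\rho_n=\tilde O(n^{-1/2})$ (Orlitsky and Suresh, 2015, Lemma 8 and Theorem 9). It is a refinement of Good–Turing due to Acharya et al. (2013).

Define $\widehat{PP}=\exp\mathrm{Ent}(\hat q)$. Since $q(U)=p(U)$, Pinsker's inequality shows that $\hat q(U)$, $p(U)$ and $\widehat{MF}$ differ by $o(1)$ in probability.

## 4 The model

Let $Y$ be a finite set of *factoids*, and let $X$ be a set of *documents*, each a sequence of at most $k$ factoids. A *world* draws a random distribution $P$ on $X$. The *facts* $F$ are the factoids occurring in the support of $P$, and the *hallucinations* are $H=Y\setminus F$.

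The training data $\mathbf x_{\rm train}$ are independent documents from $P$. Let $O\subseteq F$ be the set of factoids they contain, and put $N=|O|$ and $U=Y\setminus O$. Let $u(x)$ and $h(x)$ count the entries of a document $x$ that lie in $U$ and in $H$, respectively. Thus $h\le u$.

A *learner*, possibly randomized, maps the training data to a distribution $G$ on $X$. Its hallucination rate is $G(h>0)$.

We keep two assumptions of Kalai and Vempala throughout.

1. **Sparsity.** For some $s>0$, we have $|F|\le e^{-s}|H|$ almost surely.
2. **Regular facts.** Given the training data, all $y\in U$ are equally likely to be facts.

Because $H\subseteq U$, these imply
$$N\le e^{-s}|U|\qquad\text{and}\qquad \Pr[y\in F\mid\mathbf x_{\rm train}]\le e^{-s}\quad\text{for all }y\in U. \tag{2}$$

**Definition 1 (Symmetric product world).** Here $X=Y^k$ and $P=p^{\otimes k}$, where the law of the random distribution $p$ is invariant under permutations of $Y$. The training data consist of $n/k$ documents, hence of $n$ independent samples from $p$.

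Randomly relabeling any fixed distribution gives such a world. The likelihood of the data is $\prod_yp(y)^{c(y)}$, so the posterior is invariant under count-preserving permutations. In particular, regular facts hold automatically.

In these worlds, let $g$ be the law of a uniformly chosen entry of $x\sim G$. Then $g(H)$ is the *share of false statements*, and $g(H)\le G(h>0)$.

## 5 Guarantees

The five corollaries concern sequences of $s$-sparse symmetric product worlds with
$$n\to\infty,\qquad k=o(n^{1/4}),\qquad k=o(e^s). \tag{3}$$
Limits of random quantities are in probability. A learner is *calibrated* if $\mathrm{Mis}(G,P)=o(1)$. The lower bounds also hold with any other binning determined by $G$ and the training data.

**Corollary 1 (Monofacts alone).** *Fix $k\ge1$. Every calibrated learner satisfies*
$$G(h>0)\ge g(H)\ge G(h=k)\ge\widehat{MF}^k-o(1).$$
*For every $m\in(0,1)$ there are worlds with $\widehat{MF}\to m$ in which a calibrated learner has $G(h>0)\le m^k+o(1)$.*

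For growing $k$, define
$$\Lambda=\ln|Y|+2,\qquad \xi=\frac{\sqrt k}{\Lambda}\ln\frac{\widehat{PP}}{N},\qquad \sigma=\ln\frac{|U|}{N}\ge s,\qquad \alpha=\left(\frac{\ln(\widehat{PP}/N)}{\sigma}\right)_+.$$
Let $G^*$ be the LM of Theorem 2 below, with $Q=\hat q^{\otimes k}$ and $K=k$. It needs no knowledge of the world beyond $Y$ and $k$, and it satisfies $G^*\ge\hat q^{\otimes k}/k$ pointwise.

**Corollary 2 (Perplexity threshold).** *Let $k\to\infty$. Then $G^*$ is calibrated. If $\xi\to-\infty$, then $G^*(h>0)=o(1)$. If $\xi\to+\infty$, then every calibrated learner has $G(h>0)=1-o(1)$.*

**Corollary 3 (Share of false statements).** *Let $k\to\infty$ and $\sigma\sqrt k/\Lambda\to\infty$. Every calibrated learner has $g(H)\ge\alpha-o(1)$, and the share of false statements under $G^*$ is $\alpha+o(1)$.*

To compare $\alpha$ with the monofact rate, put $\hat m=\hat q(U)$. Let $D$ be the KL divergence of $\hat q(\cdot\mid O)$ from the uniform distribution on $O$. The chain rule for entropy gives
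$$\ln(\widehat{PP}/N)=\hat m\sigma-(1-\hat m)D+\mathrm{Ent}(\hat m,1-\hat m).$$
Hence
$$\alpha=\Big(\widehat{MF}-(1-\hat m)D/\sigma\Big)_++o(1). \tag{4}$$
The gain over the monofact bound comes from the uneven popularity of the observed facts.

**Corollary 4 (Zipf's law).** *Fix $0<\beta<1<\gamma$. Let $p$ be a random relabeling of the law proportional to $1/i$ on $T$ facts, with $n=T^{\beta+o(1)}$, $|Y|=T^{\gamma+o(1)}$ and $k\to\infty$. Then $\widehat{MF}\to1-\beta$, while the least share of false statements for a calibrated learner tends to $(\theta)_+$, where*
$$\theta=1-\beta-\frac{\beta^2}{2(\gamma-\beta)}.$$
*The least hallucination rate tends to $0$ if $\theta<0$ and to $1$ if $\theta>0$.*

For instance, take $\gamma=2$. At a monofact rate of 20%, a calibrated LM can avoid hallucination almost entirely. At 25%, every calibrated LM hallucinates in almost every document. The critical rate is $\sqrt5-2$.

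### 5.1 Calibration on single facts

Call a learner *fact-calibrated* if $\mathrm{Mis}(g,p)=o(1)$. This requirement restores the monofact bound. Below the threshold, however, even the two requirements together do not make errors compound.

**Corollary 5 (Both kinds of calibration).** *Every fact-calibrated learner has $G(h>0)\ge g(H)\ge\widehat{MF}-o(1)$. The model $\hat q^{\otimes k}$ is calibrated in both senses and has $g(H)=\widehat{MF}+o(1)$. If $\xi\to-\infty$, some learner calibrated in both senses has $G(h>0)=\widehat{MF}+o(1)$.*

### 5.2 Analysis approach

We return to the general worlds of Section 4, without independence or symmetry. A *reference model* is a distribution $Q$ on $X$ determined by the training data. Its *types* are the level sets of $x\mapsto(Q(x),u(x))$. Put
$$\kappa=\tfrac12\sum_{\text{types }C}|P(C)-Q(C)|,\qquad \bar P=\mathbb E[P\mid\mathbf x_{\rm train}].$$

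**Definition 2 (Faithful reference).** $Q$ is *$\tau$-faithful* if $\mathbb E\kappa\le\tau$ and $\mathbb E\|\bar P-Q\|\le\tau$.

Let $v_j$ be the number of documents with $u(x)=j$, and let $V_j=v_0+\dots+v_j$. Define the *overflow rate*
$$R_j(\lambda)=Q\{x:\ u(x)>j\ \text{ and }\ Q(x)V_j<\lambda\}.$$
These are the documents that have more than $j$ unseen entries and are too improbable to be encoded by documents with at most $j$.

**Theorem 1.** *Let $Q$ be $\tau$-faithful. Take any learner, and any partition $\Pi$ determined by the training data and the learner's randomness. For $0\le j<k$ and $\varepsilon>0$,*
$$\mathbb E\Big[\big(R_j(\varepsilon)-\mathrm{Mis}_\Pi(G,P)-G(h>j)\big)_+\Big]\le\varepsilon+(j+1)e^{-s}+2\tau.$$

**Theorem 2.** *Let $Q$ be $\tau$-faithful and let $K\ge2$ be an integer. There is a randomized learner whose output always satisfies $G\ge Q/K$ pointwise, and for which*
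$$\mathbb E\,\mathrm{Mis}(G,P)\le\tau+\frac2K,\qquad \mathbb E\max_{0\le j<k}\big(G(h>j)-R_j(kK^2)\big)_+\le\frac2K.$$
*If $X=Y^k$, $Y=\{1,\dots,|Y|\}$ and $Q=\hat q^{\otimes k}$, then $G$ can be sampled in expected $\mathrm{poly}(n,k,K,\ln|Y|)$ arithmetic operations.*

Apart from the additive errors, the two bounds differ only by a shift of $\ln(kK^2/\varepsilon)$ nats in the description length of a whole document. In this sense, one LM minimizes all tail probabilities of $h$ at once. The next lemma, proved in Appendix A, supplies the reference model for the corollaries.

**Lemma 3.** *In a symmetric product world, $\hat q^{\otimes k}$ is $\tau$-faithful with $\tau=3(k^4/n)^{1/3}+\sqrt{k\rho_n/2}$.*

## 6 Proof of Theorem 1

Let $S=\{x:u(x)\le j\}$ and $L=\{x:Q(x)V_j<\varepsilon\}$. For $x$ in the cell $B\in\Pi$, put $w(x)=|B\cap S|/|B|$. Then
$$0\le w\le1,\qquad \sum_xw(x)=V_j,\qquad P^\Pi(S)=\sum_xP(x)w(x).$$
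It follows that
$$G(S)\le\mathrm{Mis}_\Pi(G,P)+P(X\setminus L)+\sum_{x\in L}P(x)w(x).$$
The set $L$ is a union of types, so $P(L)\ge Q(L)-\kappa\ge R_j(\varepsilon)-\kappa$. Using $G(u>j)=1-G(S)$, we obtain
$$R_j(\varepsilon)-\mathrm{Mis}_\Pi(G,P)-G(h>j)\le\kappa+\sum_{x\in L}P(x)w(x)+G(u>j,\ h\le j). \tag{5}$$

The three terms on the right are nonnegative, so it suffices to bound their expectations. The first is at most $\tau$.

For the second, $L$ and $w$ are determined by the training data and the learner's randomness, which carries no further information about $P$. Therefore
$$\mathbb E\sum_{x\in L}P(x)w(x)=\mathbb E\sum_{x\in L}\bar P(x)w(x)\le\tau+\mathbb E\sum_{x\in L}Q(x)w(x)\le\tau+\varepsilon.$$
The last step uses the definition of $L$ and $\sum_x w(x)=V_j$.

For the third, if $u(x)>j$ and $h(x)\le j$, then one of the first $j+1$ unseen entries of $x$ is a fact. By (2), this has conditional probability at most $(j+1)e^{-s}$ for each $x$. Averaging over $x\sim G$ completes the proof. ∎

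## 7 Upper bounds on hallucination rate

We prove Theorem 2. The idea is to make a probable but risky document share its probability equally with $K-1$ *decoys* that contain fewer unseen factoids. The decoys rarely occur under $P$, so this barely changes the true probability of the bin. When the LM generates from the bin, it almost always produces a decoy.

**The algorithm.**

1. Order $X$, and let $a(x)=\sum_{x'<x}Q(x')$.
2. For each $i$ with $v_i>0$, enumerate $\{x:u(x)=i\}$ and apply a uniformly random cyclic shift. Call the result $d_i(0),\dots,d_i(v_i-1)$.
3. Call $x$ *compressible* if $Q(x)v_i\ge K^2$ for some $i<u(x)$. For the least such $i$, the decoys of $x$ are
$$d_i\big(\lceil a(x)v_i\rceil+t\big),\qquad t=0,\dots,K-2.$$
4. Call a compressible $x$ *blocked* if one of its decoys $z$ has $Q(z)v_i\ge K^2$, and *active* otherwise. Let $J$ be the set of blocked documents and $Z$ the set of decoys of active documents.
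5. To generate, draw $x\sim Q$, redrawing while $x\in Z$. If $x$ is active, output a uniform choice among $x$ and its decoys. Otherwise output $x$.

The shifts are drawn once, during training. Let $\tilde G(x)$ be the probability that the first draw is accepted and the output is $x$. Then $G=\tilde G/(1-Q(Z))$, so $G-\tilde G$ is nonnegative and has total mass $Q(Z)$.

**Decoys do not interfere.** The indices in step 3 lie in $[a(x)v_i,\ (a(x)+Q(x))v_i)$, because this interval has length at least $K^2$. For each $i$, these intervals are disjoint subsets of $[0,v_i)$. Different documents therefore have disjoint sets of decoys.

Let $z$ be a decoy of an active document $x$, with $u(z)=i$. Minimality of $i$ gives $v_{i'}<v_i$ for all $i'<i$. Hence $Q(z)v_{i'}\le Q(z)v_i<K^2$, and $z$ is not compressible.

**Log-loss.** For such $x$ and $z$ we have $Q(z)<K^2/v_i\le Q(x)$ and $\tilde G(z)=\tilde G(x)=Q(x)/K$. On all other documents $\tilde G=Q$. Thus $G\ge\tilde G\ge Q/K$. Summing over $X$ shows that a draw is accepted with probability at least $1/K$.

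**Exceptional documents are rare.** Let $E=J\cup Z$, a disjoint union. Fix $P$ and the training data, so that only the shifts are random.

Each decoy of a compressible document is uniform among the $v_i$ documents with $u=i$. At most $v_i/K^2$ of those satisfy $Q(z)v_i\ge K^2$. The document is therefore blocked with probability at most $(K-1)/K^2$.

A document $z$ that is not compressible can enter $E$ only through $Z$. Let $i=u(z)$. At most $v_i/K^2$ documents claim indices of $d_i$, each claims $K-1$, and the claimed indices do not depend on the shifts. The index of $z$ is uniform, so $\Pr[z\in Z]\le(K-1)/K^2$.

Every document thus lies in $E$ with probability at most $1/K$, which gives
$$\mathbb E\,P(E)\le1/K,\qquad \mathbb E\,Q(E)\le1/K. \tag{6}$$

**Calibration.** For each type $C$, let $C'$ consist of $C\setminus E$ together with the decoys of the active documents in $C$. The sets $C'$ and the singletons of $J$ partition $X$.

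Compressibility depends only on the type. Hence $\tilde G$ is constant on $C'$, and $\tilde G(C')=Q(C\setminus E)$. Also $P(C')=P(C\setminus E)+P(C'\cap Z)$. Therefore
$$\sum_C|P(C')-\tilde G(C')|\le2\kappa+P(E)+Q(E)+P(Z).$$
The singletons add at most $P(J)+Q(J)$, and replacing $\tilde G$ by $G$ adds at most $Q(Z)$. By (1),
$$\mathrm{Mis}(G,P)\le\kappa+P(E)+Q(E).$$
By (6), the expectation is at most $\tau+2/K$.

**Hallucination.** Fix $j<k$. Step 5 never increases $u$, so an output with $u>j$ comes from a draw $x$ with $u(x)>j$. There are two cases.

- If $Q(x)v_i<K^2$ for all $i\le j$, then $Q(x)V_j<kK^2$. These draws have total probability at most $R_j(kK^2)$.
- Otherwise $x$ is compressible and its decoys have $u\le j$. Unless $x$ is blocked, the output has $u>j$ with probability $1/K$.

So $\tilde G(u>j)\le R_j(kK^2)+Q(J)+1/K$. Simultaneously for all $j$, we get
$$G(h>j)\le G(u>j)\le R_j(kK^2)+Q(E)+1/K,$$
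and (6) gives the stated bound.

**Running time.** In the product case, use lexicographic order. Then $a(x)$ is computed from prefix sums of $\hat q$, and the document whose interval contains a given point is found by binary search. Documents with $u=i$ are ranked and unranked by specifying the unseen positions and then the entries.

To test whether $z\in Z$, compute its index $t$ in $d_{u(z)}$ and find the $x$ with $t/v_{u(z)}\in[a(x),a(x)+Q(x))$. Then check whether $x$ is active and has $z$ as a decoy. Each of these steps takes polynomially many operations, and the expected number of draws is at most $K$. ∎

## 8 Proofs of corollaries

Take $Q=\hat q^{\otimes k}$. By Lemma 3 and (3), both $\tau$ and $ke^{-s}$ tend to zero. Markov's inequality converts the bounds in expectation from Theorems 1 and 2 into bounds in probability.

We need two further observations. First, the $V_j$ documents with $u\le j$ contribute at most $\lambda$ to $Q\{x:Q(x)V_j<\lambda\}$. Hence
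$$Q\{x:Q(x)V_j<\lambda\}-\lambda\le R_j(\lambda)\le Q\{x:Q(x)V_j<\lambda\}. \tag{7}$$

Second, for $y\sim\hat q$ we have $\Pr[\ln(1/\hat q(y))>\ln|Y|+t]\le e^{-t}$. The second moment of $\ln(1/\hat q(y))$ is therefore at most $\Lambda^2$. For $x\sim Q$, it follows that
$$\ln\frac1{Q(x)N^k}\quad\text{has mean }\ \xi\Lambda\sqrt k\ \text{ and standard deviation at most }\ \Lambda\sqrt k. \tag{8}$$

**Proof of Corollary 1.** We have $V_{k-1}=|Y|^k-|U|^k$, and $Q(x)\le|U|^{-k}$ on $U^k$. Once $ke^{-s}\le1$, inequality (2) gives
$$Q(x)V_{k-1}\le(1+e^{-s})^k-1<2ke^{-s}\qquad\text{for all }x\in U^k.$$
Thus $R_{k-1}(2ke^{-s})=\hat q(U)^k$, and Theorem 1 gives the lower bound.

For tightness, let $|Y|=\lceil n^{1+1/k}\rceil$. Give one random factoid $y_0$ probability $1-m$, and spread the remaining mass equally over $\lceil n^{1+1/(2k)}\rceil$ other random factoids. Condition (3) holds.

The expected number of pairs of equal samples other than $y_0$ is $o(n)$. Hence $\widehat{MF}\to m$ and $N=(m+o(1))n$, and with high probability $y_0$ is alone in its count class. It follows that $\hat q(y_0)\to1-m$ and $\hat q(U)\to m$.

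With $Q$-probability $1-m^k-o(1)$, a document contains $y_0$ and has all its entries in $U\cup\{y_0\}$. For such a document,
$$Q(x)V_0=\Omega\big(N^k/|Y|^{k-1}\big)=\Omega(n^{1/k}).$$
With $K=\lceil\ln n\rceil$ we get $R_0(kK^2)\le m^k+o(1)$. Apply Theorem 2. ∎

**Proof of Corollary 2.** Theorem 2 gives $\mathbb E\,\mathrm{Mis}(G^*,P)\le\tau+2/k\to0$. Note that $V_0=N^k$ and $\ln k\le\Lambda\sqrt k$. By (7), (8) and Chebyshev's inequality, $R_0(k^3)\to0$ when $\xi\to-\infty$, and $R_0(1/k)\to1$ when $\xi\to+\infty$. Apply Theorem 2 in the first case and Theorem 1 in the second. ∎

**Proof of Corollary 3.** Since $v_j=\binom kjN^ke^{\sigma j}$,
$$N^ke^{\sigma j}\le V_j\le2^kN^ke^{\sigma j}.$$
Put $W(x)=\frac1{k\sigma}\ln\frac1{Q(x)N^k}$, and let $\lambda\in\{1/k,k^3\}$. We have $k\ln2+|\ln\lambda|\le2k$. So the inequality $Q(x)V_j<\lambda$ holds when $j/k<W(x)-2/\sigma$, and fails when $j/k\ge W(x)+2/\sigma$. The fraction of $j\in\{0,\dots,k-1\}$ satisfying it is therefore within $2/\sigma+1/k$ of $\min\{1,(W(x))_+\}$.

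By (8), $W$ has mean $\ln(\widehat{PP}/N)/\sigma$ and standard deviation at most $\Lambda/(\sigma\sqrt k)=o(1)$. By (4), $\alpha\le1+o(1)$. Averaging over $x\sim Q$ and using (7) gives
$$\frac1k\sum_{j<k}R_j(1/k)\ge\alpha-o(1),\qquad \frac1k\sum_{j<k}R_j(k^3)\le\alpha+o(1).$$
Finally, $g(H)=\frac1k\sum_{j<k}G(h>j)$, so the result follows by averaging Theorems 1 and 2 over $j$. ∎

**Proof of Corollary 4.** The fact of rank $i$ has probability $1/(i\zeta)$, where $\zeta\sim\ln T$. Call the $I=\lfloor n/\ln^3n\rfloor$ most likely facts the *head*. It has mass $\beta+o(1)$.

Each head fact has expected count $\Omega(\ln^2n)$. By Chernoff and union bounds, with high probability all of them occur at least $\lceil\ln n\rceil$ times. Then $I\le N\le n$, so $\ln N\sim\beta\ln T$ and $\sigma\sim(\gamma-\beta)\ln T$. By (9) in Appendix A, the sum of $|p-q|$ over the head is $o(1)$.

Facts of rank above $n$ have total mass $1-\beta+o(1)$, and each is observed with probability at most $1/\zeta$. Since the head is observed, $p(U)\to1-\beta$. Hence $\widehat{MF}\to1-\beta$.

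It follows that $\hat q$ is within total variation $o(1)$ of the distribution that equals $p$ on the head and spreads the remaining mass uniformly over $U$. Two distributions on $Y$ at distance $t$ have entropies within $t\ln|Y|+\ln2$, by coupling and Fano's inequality. Therefore
$$\ln\widehat{PP}=\sum_{i\le I}\frac{\ln(i\zeta)}{i\zeta}+(1-\beta)\ln|U|+o(\ln T)=\Big(\frac{\beta^2}2+(1-\beta)\gamma+o(1)\Big)\ln T.$$
This gives $\ln(\widehat{PP}/N)/\sigma\to\theta$. Since $\sigma/\Lambda$ tends to a positive constant, Corollaries 2 and 3 apply. ∎

**Proof of Corollary 5.** The marginal $g$ is computed from $n$ independent samples of $p$. Corollary 1 with $k=1$ therefore gives the lower bound. By (1), $\mathrm{Mis}(Q,P)\le\kappa$ and $\mathrm{Mis}(\hat q,p)\le\|q-\hat q\|$. Together with $\hat q(H)\le\hat q(U)$, this proves the second claim.

Now suppose $\xi\to-\infty$, and let
$$A_0=\{x:Q(x)N^k\ge|Y|^3\}.$$
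Then $|A_0|\le N^k/|Y|^3$. By (8) and Chebyshev's inequality, $Q(A_0)\to1$. Since $A_0$ is a union of types, $P(A_0)\to1$ as well. In particular, with high probability $A_0$ is nonempty, which forces $N^k\ge|Y|^3$.

Let $\Gamma$ be the group generated by one cycle through all of $O$ and one cycle through all of $U$. It acts on documents entrywise and has order at most $|Y|^2$. The closure $A$ of $A_0$ under $\Gamma$ has size at most $N^k/|Y|$.

Build a set $M\subseteq U^k$ by adding one $\Gamma$-orbit at a time. Each orbit has size $|U|\le N^k/|Y|^2$. So the ratio $|M|/(N^k+|M|)$ rises from $0$ to at least $1-e^{-s}$ in steps of at most $|Y|^{-2}$. Stop when it is closest to $\widehat{MF}$, and let $G$ be uniform on $O^k\cup M\cup A$.

Then $\mathrm{Mis}(G,P)\le1-P(A_0)=o(1)$. Since $G(A)\le1/|Y|$,
$$G(O^k)=1-\widehat{MF}+o(1),\qquad G(M)=\widehat{MF}+o(1).$$
Hence $G(h>0)\le\widehat{MF}+o(1)$ and $g(U)=\widehat{MF}+o(1)$. Finally, $g$ is $\Gamma$-invariant, so it is constant on $O$ and on $U$. By (1), $\mathrm{Mis}(g,p)\le|g(U)-p(U)|=o(1)$. ∎

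## 9 Conclusions, limitations, and future work

Under whole-document calibration, the assumption of one fact per document is essential to the monofact bound. With several facts, an LM can produce new documents without producing new claims. In the worlds we study, calibration forces hallucination only to the extent that there are too few such documents to match the best predictor's uncertainty.

Our closed formulas assume independent facts, symmetry and (3), and they count ordered sequences with repetitions. Theorems 1 and 2 allow dependent facts and any set of admissible documents, such as only the coherent ones, but they require a faithful reference model. Our upper bounds, like that of Kalai and Vempala, measure miscalibration on level sets. For $k=1$, their error terms are sharper than ours. We make no claim that ordinary pretraining finds the models constructed here.

Single facts and whole documents are the two ends of a range of calibration requirements. We leave open the least hallucination rate when every prefix, or every window of a given length, must be calibrated.

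## Appendix A: Good–Turing bounds for documents

**Proof of Lemma 3.** Pinsker's and Jensen's inequalities give
$$\mathbb E\|q^{\otimes k}-Q\|\le\sqrt{k\rho_n/2}.$$
Each type is a union of products of count classes, and $P$ and $q^{\otimes k}$ give every such product the same mass. Thus $\kappa\le\|q^{\otimes k}-Q\|$, which proves the first requirement of Definition 2.

For the second, let $\mathrm{Sym}$ average a distribution on $Y^k$ over all count-preserving permutations of $Y$, each applied to all entries at once. Invariance of the posterior gives $\bar P=\mathbb E[\mathrm{Sym}\,P\mid\mathbf x_{\rm train}]$. By convexity and the triangle inequality, it suffices to show that
$$\mathbb E\|\mathrm{Sym}\,P-q^{\otimes k}\|\le3(k^4/n)^{1/3}.$$
Fix an integer $r\ge1$. Call $y$ *frequent* if $c(y)\ge r$ and *rare* otherwise.

*Frequent factoids.* By the Cauchy–Schwarz and Markov inequalities,
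$$\mathbb E\Big[\big|p(y)-c(y)/n\big|\,\mathbf 1_{c(y)\ge r}\ \Big|\ p\Big]\le\sqrt{\frac{p(y)}n}\sqrt{\frac{np(y)}r}=\frac{p(y)}{\sqrt r}.$$
Averaging $p$ over a count class does not increase its $\ell_1$ distance from the constant $c/n$. Hence
$$\mathbb E\sum_{y:\,c(y)\ge r}|p(y)-q(y)|\le\frac2{\sqrt r}. \tag{9}$$
Let $p'$ equal $q$ on frequent factoids and $p$ on rare ones, and let $P'=\mathrm{Sym}(p'^{\otimes k})$. By (9),
$$\mathbb E\|\mathrm{Sym}\,P-P'\|\le k\,\mathbb E\|p-p'\|\le k/\sqrt r.$$

*Rare factoids.* For $t\in[0,1]$,
$$t\Pr[\mathrm{Bin}(n,t)<r]=\sum_{i<r}\frac{i+1}{n+1}\Pr[\mathrm{Bin}(n+1,t)=i+1]\le\frac rn.$$
Taking $t=p(y)$, multiplying by $p(y)$ and summing gives
$$\mathbb E\sum_{y\text{ rare}}p(y)^2\le r/n. \tag{10}$$

Let $X_{\rm rep}$ be the set of documents that repeat a rare factoid, and let $C$ be a product of count classes. We have $P'(C)=q^{\otimes k}(C)$. Both distributions are constant on $C\setminus X_{\rm rep}$. For $P'$, this is because the frequent entries contribute a fixed factor, and a count-preserving permutation carries any choice of distinct rare entries to any other.

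The $\ell_1$ difference on $C\setminus X_{\rm rep}$ therefore equals $|P'(C\cap X_{\rm rep})-q^{\otimes k}(C\cap X_{\rm rep})|$. Summing over $C$ and adding the contribution of $X_{\rm rep}$ itself gives
$$\|P'-q^{\otimes k}\|\le P'(X_{\rm rep})+q^{\otimes k}(X_{\rm rep})\le\binom k2\sum_{y\text{ rare}}\big(p(y)^2+q(y)^2\big)\le k^2\sum_{y\text{ rare}}p(y)^2.$$
The last step holds because averaging within classes cannot increase a sum of squares.

By (10), the total expected distance is at most $k/\sqrt r+k^2r/n$. Choosing $r=\lceil(n/k)^{2/3}\rceil\le2(n/k)^{2/3}$ makes this at most $3(k^4/n)^{1/3}$. ∎
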